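# Model Selection for Tame Reinforcement Learning: $\sqrt K$ Regret without the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) when the transition kernel $P^*$ lies in one of the nested families $\mathcal P_1\subset\mathcal P_2\subset\cdots$. Model selection usually aims to match an oracle whose regret bound depends on the eluder dimension of the smallest correct family. For nonlinear families such as ReLU networks, that bound can be almost linear in the number of episodes $K$. We show that model selection can do polynomially better at each fixed kernel, by selecting among pieces of the correct family.

Suppose the families are *tame*, that is, their values are definable in an o-minimal structure. Then one algorithm has expected regret at most $2^{O(\kappa^*+1)}H\sqrt K+c(P^*)$ at every $P^*$. Here $H$ is the horizon, $\kappa^*$ is the Kolmogorov dimension of the smallest correct family, and $c(P^*)$ does not depend on $K$. No eluder, separability, smoothness or identifiability assumption is needed. For analytic families with $p^*$ parameters, on arbitrary state and action spaces, the leading term improves to $O(p^*H\sqrt K)$, which is optimal. We also show that tameness cannot be replaced by Lipschitz continuity or infinite differentiability, and that $c(P^*)$ cannot be made uniform.

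## 1 INTRODUCTION

An agent in an unknown Markov decision process (MDP) must learn the dynamics while it collects reward. Its regret is the reward it loses relative to the best policy. When states or actions are numerous, low regret requires a family of models that links them together.

The standard guarantee for a general family is that of `UCRL-VTR` (Ayoub et al., 2020). Up to horizon and logarithmic factors it is $\sqrt{d_{\mathcal E}\mathbb M K}$, where $d_{\mathcal E}$ is the eluder dimension (Russo and Van Roy, 2013) and $\mathbb M$ is the metric entropy. The entropy of a parametric family is usually its number of parameters times a logarithm. The eluder dimension can be far larger, even for one ReLU unit (Dong et al., 2021; Li et al., 2022).

Ghosh, Chowdhury and Ramchandran (2021) consider nested families whose correct index is unknown. They match the guarantee of `UCRL-VTR` on the smallest correct family, and they pay for selection only through an *additive*, instance-dependent term. For general families they assume that every model in a smaller family is separated from the truth at every state-action pair, and they leave the removal of this assumption open. For linear kernel MDPs they use an eigenvalue assumption instead.

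We start from the form of their bound. If selection costs only an additive term, there is no reason to stop at the given families. We can cut each family into countably many pieces and select among those. The question becomes whether a hard family is a countable union of easy ones. We show that this holds in great generality.

**Outline and Contributions:** Section 2 treats tame families. They include ReLU networks, which are neither smooth nor identifiable. Theorem 1 gives regret $2^{O(\kappa^*+1)}H\sqrt K+c(P^*)$ at every kernel, although the minimax exponent of a tame family with $p$ parameters can be at least $p/(p+1)$. The proof has two new ingredients:

- A metric on models, the uniform distance between the *square roots of their gap functions*. Any set that is doubling in this metric has $O(\sqrt K)$ regret.
- A decomposition of every tame family of finite Kolmogorov dimension into countably many such sets.

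One consequence is a single algorithm with $O(\sqrt K)$ regret on all finite-state MDPs with continuous semialgebraic transitions. Section 3 treats analytic families. Theorem 2 gives the optimal leading term $O(p^*H\sqrt K)$ at every parameter, including singular ones.

All bounds are in expectation and instance-wise. The additive term can be very large, and Proposition 1 shows that it cannot be bounded uniformly. We make no claim of computational efficiency.

### 1.1 Related Work

**Model Selection in Online Learning:** Corralling, regret balancing and elimination combine base algorithms and inherit their rates (Agarwal et al., 2017; Pacchiano et al., 2020; Lee et al., 2021). Uniform adaptation has a price (Locatelli and Carpentier, 2018; Marinov and Zimmert, 2021; Zhu and Nowak, 2022), and Proposition 1 is a trade-off of this known type. Our selection rule accepts the first closed hypothesis that fits the data. It goes back to Cover (1973) and Dembo and Peres (1994). Our contribution is the construction of the hypotheses.

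**RL with Function Approximation:** Bounds in terms of the eluder dimension or the decision-estimation coefficient of a family (Foster et al., 2021) are uniform over it, so they cannot give Theorem 1. Logarithmic instance-wise bounds (Graves and Lai, 1997; Wagenmaker and Foster, 2023) need finitely many policies or gap-type conditions.

For generalized linear and ridge models, nonlinearity can be moved into a lower-order term (Faury et al., 2020; Rajaraman et al., 2024; Bakhtiari et al., 2026). For smooth models with $p$ parameters, Liu and Wang (2023) explore for $\sqrt K$ rounds and then linearize, as we do in Section 3. They obtain $\widetilde O(p^2\sqrt K/\mu)$ under identifiability and local $\mu$-strong convexity of the loss, with further dependence on derivative bounds.

**Continuum-Armed Bandits:** Zooming methods cover the *actions* (Kleinberg et al., 2008; Bubeck et al., 2011). They give $\widetilde O(\sqrt K)$ regret under conditions on the shape of the maxima (see also Bull, 2015). We cover the *models*, in the manner of Le Cam (1973) and Yatracos (1985), and need no such condition.

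**Tame Geometry:** O-minimality explains why neural networks have finite VC dimension (Laskowski, 1992; Macintyre and Sontag, 1993) and why subgradient methods converge on them (Davis et al., 2020). Definable metric spaces were studied by Walsberg (2015). To our knowledge, Theorem 1 is the first corresponding result for exploration.

### 1.2 Preliminaries

**Notation:** $C$ denotes a universal constant that may change between occurrences. For a signed kernel $P$, let $\|P\|_{\infty,1}=\sup_{s,a}|P|(\mathcal S\mid s,a)$. Let $\mathcal N(\mathcal P,\varepsilon)$ be the covering number in this norm. The *Kolmogorov dimension* of $\mathcal P$ is
$$\kappa(\mathcal P)=\limsup_{\varepsilon\to0}\frac{\log\mathcal N(\mathcal P,\varepsilon)}{\log(1/\varepsilon)}.$$
It is at most $p$ if $\mathcal P$ is a Lipschitz image of a bounded subset of $\mathbb R^p$.

**Regret Minimization in Episodic MDPs:** The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, a fixed initial state and a known reward $r:\mathcal S\times\mathcal A\to[0,1]$. Let $\Pi$ be a given set of policies, by default all deterministic Markov policies. Let $V_P^\pi$ be the expected total reward of $\pi$ under $P$. The agent plays $\pi^k\in\Pi$ in episode $k$, and
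$$R(K)=\mathbb E\sum_{k=1}^K\Big(\sup_{\pi\in\Pi}V^{\pi}_{P^*}-V^{\pi^k}_{P^*}\Big).$$
The hierarchy $\mathcal P_1\subset\mathcal P_2\subset\cdots$ is finite or countable, and $m^*$ is the first index with $P^*\in\mathcal P_{m^*}$.

The *profile* of $P$ is the function $v_P(\pi)=V_P^\pi/H$, an element of $\ell^\infty(\Pi)$. We write $v^*=v_{P^*}$. The simulation lemma gives $\|v_P-v_{P'}\|_\infty\le H\|P-P'\|_{\infty,1}$. Playing $\pi$ yields a normalized return in $[0,1]$ with mean $v^*(\pi)$, and our algorithms use nothing else.

A set $B$ of profiles has *rate* $a$ if, for every $k$, some algorithm has $R(k)\le aH\sqrt k$ whenever $v^*\in B$. We call it the base algorithm of $B$.

## 2 TAME MDPs

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$, called definable sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are exactly the finite unions of points and intervals. A function is definable if its graph is. The structure $\mathbb R_{\mathrm{an},\exp}$, generated by the exponential and by analytic functions restricted to compact cubes, is o-minimal (van den Dries and Miller, 1994).

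**Definition 1 (Tame family).** A family $\mathcal P$ is *tame* if we can write $\mathcal P=\{P_\theta\}$ and $\Pi=\{\pi_\alpha\}$ so that $(\alpha,\theta)\mapsto V^{\pi_\alpha}_{P_\theta}$ is definable in some o-minimal structure.

Here are two examples. In both, $\mathcal A$ is compact and semialgebraic, $r$ is semialgebraic, and $\theta$ ranges over a compact cube in $\mathbb R^p$. Both families are Lipschitz in $\theta$, so $\kappa\le p$.

1. *Finite states.* $P_\theta(\cdot\mid s,a)$ is the softmax output of a network with ReLU, max, sigmoid or tanh units, and $\Pi$ contains all deterministic Markov policies. The value is a polynomial in rewards and transition probabilities, so it is definable.
2. *Continuous states.* The next state is the clipped output of a ReLU network plus noise with a compactly supported, Lipschitz, semialgebraic density. Here $\Pi$ is a semialgebraic policy class, such as a ReLU architecture, and regret is measured against its best member. The value is a parametric integral of a semialgebraic function, so it is definable in $\mathbb R_{\mathrm{an},\exp}$ (Cluckers and Miller, 2011).

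### 2.1 Algorithm: Stratified Reinforcement Learning (`SRL`)

For profiles $v,w$, define the *root gap* and the *root-gap metric* by
$$g_v(\pi)=\sqrt{\sup v-v(\pi)},\qquad \rho(v,w)=\|g_v-g_w\|_\infty .$$
This pseudometric satisfies $\rho\le1$ and $\rho(v,w)^2\le2\|v-w\|_\infty$.

The square root makes the cost of a test independent of the policy that it uses. Suppose two models give a policy root gaps $g$ and $g+\varepsilon$. Its gaps then differ by about $\varepsilon(g+\varepsilon)$. Detecting this takes about $\varepsilon^{-2}(g+\varepsilon)^{-2}$ episodes, each costing at most $(g+\varepsilon)^2$. The total is $\varepsilon^{-2}$ for every $g$. On the other hand, a model within distance $\varepsilon$ of the truth yields an $\varepsilon^2$-optimal policy. The two costs $\varepsilon^{-2}$ and $K\varepsilon^2$ balance at $\sqrt K$.

**Definition 2 (Doubling).** A set is *$N$-doubling* if, among any $N+1$ of its points, the smallest pairwise distance is at most $1/512$ times the largest.

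This form of the usual doubling condition passes to subsets and closures.

**The Base Algorithm:** `ROOT-GAP` takes a set $B$ that is $N$-doubling for $\rho$, and a budget of $k$ episodes. Let $L=\lceil\log_4\sqrt k\rceil$ and $\varepsilon_\ell=2^{-\ell}$, and choose any $u_0\in B$. In stage $\ell=0,\dots,L-1$, put $\tau=\varepsilon_\ell/256$ and proceed as follows.

1. Take a maximal subset $\mathcal W$ of $\{w\in B:\rho(w,u_\ell)\le\varepsilon_\ell\}$ with pairwise distances greater than $\tau$. By Definition 2, $|\mathcal W|\le N$.
2. For each $w\in\mathcal W$, choose $\pi_w$ with $g_w(\pi_w)\le\tau$. For each pair $w,w'$, choose a policy at which $|g_w-g_{w'}|\ge\rho(w,w')-\tau$. These policies form a set $\mathcal T$ of size at most $N^2$.
3. Let $\hat v(\pi)$ be the average normalized return of $\pi\in\mathcal T$ over
$$n_\ell(\pi)=\left\lceil\frac{N+L-\ell}{\tau^2\,(g_{u_\ell}(\pi)+\varepsilon_\ell)^2}\right\rceil$$
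new episodes. Put $\hat g(\pi)=\sqrt{(\max_w\hat v(\pi_w)-\hat v(\pi))_+}$.
4. Let $u_{\ell+1}$ minimize $\max_{\pi\in\mathcal T}|\hat g(\pi)-g_w(\pi)|$ over $w\in\mathcal W$.

Afterwards, play a policy with $g_{u_L}(\pi)\le\varepsilon_L$. Stop whenever the budget runs out.

**Our Approach:** We cut the hierarchy into compact sets of profiles $B_1,B_2,\dots$, called *blocks*, each with a base algorithm. We fix *probe* policies $\pi^{(1)},\pi^{(2)},\dots$ such that any two distinct profiles in $\bigcup_jB_j$ differ at some probe. Such a sequence always exists (Appendix A.1). As in `ARL-GEN` of Ghosh et al. (2021), each epoch begins by thresholding a test statistic.

> **Algorithm 1: Stratified Reinforcement Learning (`SRL`)**
>
> **Input:** blocks, their base algorithms, and probes.
>
> For epochs $i=1,2,\dots$:
> 1. Set $n_i=\lceil2^{i/5}\rceil$ and $\gamma_i=\sqrt{i/n_i}$.
> 2. Play each of the first $n_i$ probes $n_i$ times. Let $\hat v$ denote the average normalized returns.
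> 3. For $j\le n_i$, compute $T_j^{(i)}=\min_{w\in B_j}\max_{l\le n_i}|\hat v(\pi^{(l)})-w(\pi^{(l)})|$.
> 4. Choose the first $j$ with $T_j^{(i)}\le\gamma_i$, or $j=1$ if there is none.
> 5. Run the base algorithm of $B_j$ afresh for $2^i$ episodes.

### 2.2 Analysis of `SRL`

Proofs are in Appendix A. The first lemma shows that the separation needed for selection is automatic.

**Lemma 1 (Model selection of `SRL`).** *Let $B_{j^*}$ be the first block containing $v^*$, and suppose it has rate $a$. There is $\Delta\in(0,1]$ such that $j^*\le1/\Delta$ and every profile in an earlier block differs from $v^*$ by at least $\Delta$ at one of the first $1/\Delta$ probes. For every $K$,*
$$R(K)\le H\big(5a\sqrt K+CK^{2/5}+C\Delta^{-12}\big).$$

**Lemma 2 (Regret of `ROOT-GAP`).** *A set of profiles that is $N$-doubling for $\rho$ has rate $CN^3$.*

**Lemma 3 (Decomposition).** *The profiles of a tame family of Kolmogorov dimension $\kappa<\infty$ form a countable union of sets that are $N$-doubling for $\rho$, where $N=\lceil4096^{2\kappa+1}\rceil$.*

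*Proof idea.* Call a model crowded at a scale if many well-separated models surround it at that scale. A general family can be crowded along a sparse sequence of scales while its entropy stays small. O-minimality rules this out: a model is crowded at all small scales or at none. An open set of models that are crowded at all small scales would contain a rapidly branching tree, which contradicts the entropy bound. So the crowded models lie in sets of lower dimension, and we apply induction.

**Regret Bound:** The three lemmas give our main result.

**Theorem 1 (Cumulative regret for tame families).** *Let $\mathcal P_1\subset\mathcal P_2\subset\cdots$ be compact tame families of finite Kolmogorov dimension. There is a choice of blocks, depending only on the hierarchy, such that for every $P^*\in\bigcup_m\mathcal P_m$ and every $K$, `SRL` satisfies*
$$R(K)\le 2^{C(\kappa^*+1)}H\sqrt K+CH\Delta^{-12}.$$
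*Here $\kappa^*=\kappa(\mathcal P_{m^*})$, and $\Delta=\Delta(P^*)>0$ is given by Lemma 1.*

The leading coefficient depends only on the horizon and the entropy exponent of the smallest correct family. The algorithm does not know $K$, $m^*$ or $\Delta$. The rate $\sqrt K$ is optimal by Proposition 3 below. We do not know whether the exponential dependence on $\kappa^*$ is necessary.

There are only countably many semialgebraic formulas, so the hierarchy need not be supplied at all.

**Corollary 1 (No model class).** *Let $\mathcal S$ be finite, $\mathcal A$ compact and semialgebraic, and $r$ semialgebraic. One algorithm has $\sup_KR(K)/\sqrt K<\infty$ for every kernel whose transition probabilities are continuous semialgebraic functions of the action.*

The next two results explain the form of Theorem 1. They hold for any fixed $H\ge2$, even if the algorithm knows the family and $K$.

**Proposition 1 (The guarantee cannot be uniform).** *For each $p\ge2$, there are a compact tame family, given by a ReLU network with $p$ parameters, and a kernel $P_0$ in it with the following property. An algorithm with worst-case regret $O(K^\alpha)$, where $\alpha<1$, has regret $\Omega(K^{p(1-\alpha)})$ at $P_0$. In particular, $\alpha\ge p/(p+1)$.*

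**Remark 1 (Comparison with the oracle).** On this family, every algorithm with worst-case exponent below $1-1/(2p)$ is polynomially worse than `SRL` at the fixed kernel $P_0$. This includes a minimax-optimal oracle, since discretizing the parameter gives exponent $(p+1)/(p+2)$, which is below that threshold for $p\ge3$. Conversely, no algorithm with the guarantee of Theorem 1 can have a worst-case exponent below $1-1/(2p)$.

**Proposition 2 (Tameness cannot be dropped).**

*(i) For each $p$, there is a Lipschitz family indexed by $[0,1]^p$ on which every algorithm has, at some kernel, $R(K)\ge K^{(p+1)/(p+2)-o(1)}$ along a subsequence.*

*(ii) There is a $C^\infty$ family indexed by $[0,1]$ on which every algorithm has, at some kernel, $\limsup_KR(K)/\sqrt K=\infty$.*

## 3 ANALYTIC MDPs

For analytic families the leading coefficient becomes linear in the number of parameters. In this section the states, actions, rewards and policies are arbitrary.

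**Definition 3 (Analytic family).** A family $\{P_\theta:\theta\in\Theta\}$ is *analytic with $p$ parameters* if $\Theta$ is a compact subset of an open set $U\subset\mathbb R^p$, and $\theta\mapsto P_\theta$ extends to a real-analytic map from $U$ to the signed kernels with norm $\|\cdot\|_{\infty,1}$.

The set $U$ may be disconnected, so finite unions are allowed. Examples include linear kernel MDPs, and Gaussian dynamics whose mean is a tanh or GELU network of bounded features of $(s,a)$. The parametrization need not be injective or of constant rank.

**The Base Algorithm:** On each block, the models are parametrized by the values $z\in\mathbb R^q$ of $q\le p$ fixed policies. We play each of these policies $\lceil\sqrt k\rceil$ times to estimate $z$. We then linearize all values at the estimate and run a linear bandit algorithm.

**Our Approach:** The estimate has error of order $k^{-1/4}$. The second-order remainder therefore costs order $\sqrt k$, which would put the curvature of the family into the leading term. We remove it by model selection. Each block also specifies, approximately, the *Hessian in $z$ of the value of an optimal policy*, and its base algorithm optimizes only over policies with that Hessian. The quadratic term is then nearly the same for all of them, so it acts as one unknown intercept.

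**Lemma 4 (Analytic decomposition).** *The profiles of an analytic family with $p\ge1$ parameters form a countable union of compact sets of rate $Cp$.*

**Theorem 2 (Cumulative regret for analytic families).** *Let $\mathcal P_m$ be analytic with $p_m$ parameters, where $1\le p_1\le p_2\le\cdots$, and put $p^*=p_{m^*}$. There is a choice of blocks such that for every $P^*\in\bigcup_m\mathcal P_m$ and every $K$, `SRL` satisfies*
$$R(K)\le Cp^*H\sqrt K+CH\Delta(P^*)^{-12}.$$

**Proposition 3 (Optimality).** *For each $p\ge1$ and $H\ge2$, there is a tame analytic family with $p$ parameters on which every algorithm has, at some kernel,*
$$\limsup_{K\to\infty}R(K)/\sqrt K\ge p(H-1)/5.$$

**Remark 2 (Linear kernel MDPs).** Let $P_\theta=\langle\phi,\theta\rangle$, where each coordinate of $\phi$ has finite $\|\cdot\|_{\infty,1}$ norm. Let $\mathcal P_m$ consist of the valid kernels with $\|\theta\|_0\le m$ and $\|\theta\|\le b$. Theorem 2 gives the leading term $C\|\theta^*\|_0H\sqrt K$ with no eigenvalue assumption. Under such an assumption, Ghosh et al. (2021) obtain the leading term $\widetilde O(b\|\theta^*\|_0H^2\sqrt K)$ with high probability. Their additive term is more explicit than ours.

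# Appendix

## A DETAILS FOR SECTION 2

In the upper-bound proofs, regret is measured in units of $H$.

### A.1 Model Selection in `SRL` (Proof of Lemma 1)

**Existence of probes.** The union of the blocks has a countable dense subset. For each pair $v',w'$ in it, choose a policy at which $|v'-w'|\ge\|v'-w'\|_\infty/2$. Now let $v,w$ be profiles in the union at distance $d>0$. Approximating each within $d/8$ gives a chosen policy at which $|v-w|\ge3d/8-d/4>0$.

**Existence of $\Delta$.** The open sets
$$\Big\{w:\max_{l\le n}|w(\pi^{(l)})-v^*(\pi^{(l)})|>1/n\Big\}$$
increase with $n$ and cover the compact set $\bigcup_{j<j^*}B_j$. Hence one of them, with $n\ge j^*$, contains it. Take $\Delta=1/n$.

**Regret.** By Hoeffding's inequality, all probe averages in epoch $i$ are within $\gamma_i$ of their means, except with probability $2n_ie^{-2i}$. If $2^i\ge C\Delta^{-12}$, then $n_i>4i/\Delta^2$, so $n_i\ge1/\Delta$ and $2\gamma_i<\Delta$. In such an epoch, accurate averages give
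$$T^{(i)}_{j^*}\le\gamma_i,\qquad T_j^{(i)}\ge\Delta-\gamma_i>\gamma_i\quad(j<j^*),$$
and $j^*$ is selected.

Every epoch begun by episode $K$ has $2^i\le2K$. The regret has four parts:

- Probes cost at most $\sum_in_i^2\le CK^{2/5}$.
- Base runs with $2^i<C\Delta^{-12}$ cost at most $C\Delta^{-12}$.
- Later incorrect selections cost at most $\sum_i2^{i+1}n_ie^{-2i}\le C$.
- Correct selections cost at most $\sum_ia2^{i/2}\le5a\sqrt K$. ∎

### A.2 Regret of `ROOT-GAP` (Proof of Lemma 2)

Write $v=v^*\in B$. For the analysis, let all stages run even if the budget is exceeded. Call stage $\ell$ *accurate* if
$$|\hat v(\pi)-v(\pi)|\le\tau\,(g_{u_\ell}(\pi)+\varepsilon_\ell)\quad\text{for all }\pi\in\mathcal T .$$
Given the past, this fails with probability at most $2N^2e^{-2(N+L-\ell)}\le e^{-2(L-\ell)}$. Allowing later stages to fail more often avoids a logarithm, as in Wang (2026).

**1. An accurate stage halves the distance.** Put $\varepsilon=\varepsilon_\ell$. Suppose that the stage is accurate and $\rho(v,u_\ell)\le\varepsilon$. By maximality of $\mathcal W$, some $w^\circ\in\mathcal W$ has $\rho(v,w^\circ)\le\tau$.

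Every $w\in\mathcal W$ has $g_{u_\ell}(\pi_w)\le\varepsilon+\tau$, so $\hat v(\pi_w)$ has error at most $3\tau\varepsilon$. The true gap of $\pi_{w^\circ}$ is at most $4\tau^2\le\tau\varepsilon$. Hence
$$\big|\max_w\hat v(\pi_w)-\sup v\big|\le4\tau\varepsilon .$$

Fix $\pi\in\mathcal T$ and write $g=g_v(\pi)$. The error of $\hat v(\pi)$ is at most $\tau(g+2\varepsilon)$, so
$$|\hat g(\pi)^2-g^2|\le\tau g+6\tau\varepsilon .$$
Let $s=3\varepsilon/16$. Then $s\ge\tau$ and $(s-\tau)s\ge6\tau\varepsilon$. It follows that $(g+s)^2-g^2\ge\tau g+6\tau\varepsilon$. If $g\ge s$, we also have $g^2-(g-s)^2\ge sg\ge\tau g+6\tau\varepsilon$. Therefore $|\hat g(\pi)-g|\le s$.

Thus $w^\circ$ has objective at most $s+\tau$ in step 4, and so does $u_{\ell+1}$. Their root gaps differ by at most $2s+2\tau$ on $\mathcal T$. By step 2, $\rho(u_{\ell+1},w^\circ)\le2s+3\tau$. Consequently,
$$\rho(u_{\ell+1},v)\le2s+4\tau\le\varepsilon/2 .$$

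**2. The effect of a failure.** Let $J$ be the first inaccurate stage, and set $\varepsilon_J=0$ if there is none. Then
$$\mathbb E\,\varepsilon_J^2\le\sum_{\ell<L}4^{-\ell}e^{-2(L-\ell)}\le2\varepsilon_L^2 .$$
Since $\rho(v,u_0)\le1$, part 1 gives $\rho(v,u_\ell)\le\varepsilon_\ell$ for all $\ell\le J$. We always have $\rho(u_{\ell+1},u_\ell)\le\varepsilon_\ell$. Hence $\rho(v,u_\ell)\le\varepsilon_\ell+3\varepsilon_J$ for every $\ell\le L$, and every policy satisfies
$$g_v(\pi)^2\le2\,(g_{u_\ell}(\pi)+\varepsilon_\ell)^2+18\,\varepsilon_J^2. \tag{1}$$

**3. Summing the regret.** Apply (1) in each episode with the current value of $\ell$. Over the stages, its first term contributes at most
$$\sum_{\ell<L}2N^2\big(256^2(N+L-\ell)4^\ell+4\big)\le CN^34^L .$$
After the last stage it contributes at most $8\varepsilon_L^2$ per episode. The second term contributes at most $36k\varepsilon_L^2$ in expectation. The regret is therefore at most $CN^34^L+44k4^{-L}$. Since $\sqrt k\le4^L\le4\sqrt k$, the lemma follows. ∎

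### A.3 Decomposition of Tame Families (Proof of Lemma 3)

We use three standard facts (van den Dries, 1998, Chapters 3, 4 and 6).

- **(F1)** A definable set is a finite union of definable sets, each definably homeomorphic to an open subset of some $\mathbb R^q$. The largest such $q$ is its dimension. Dimension is monotone under inclusion and preserved by definable bijections.
- **(F2)** A definable subset of $\mathbb R^q$ with empty interior has dimension less than $q$, and so does its closure. The boundary of any definable subset of $\mathbb R^q$ has empty interior.
- **(F3)** A definable equivalence relation has a definable set of representatives.

Pull $\rho$ back to the parameter set. It is definable, because suprema and square roots preserve definability. Since $\rho(v_P,v_{P'})^2\le2H\|P-P'\|_{\infty,1}$, there is $C_0<\infty$ such that, for $\varepsilon\in(0,1]$,
$$\text{a set with pairwise distances greater than }\varepsilon\text{ has at most }C_0\varepsilon^{-(2\kappa+1)}\text{ points.} \tag{2}$$
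In particular, the parameter set is totally bounded for $\rho$.

We show by induction on $q$ that every definable set $X$ of parameters with $\dim X\le q$ is a countable union of $N$-doubling sets. For $q=0$ the set is finite, so let $q\ge1$.

**1. Reduction to a metric on an open set.** Adding points at distance zero from a set preserves Definition 2. By (F3), we may therefore assume that $\rho$ is a metric on $X$. By (F1) and induction, we may identify $X$ with an open subset of $\mathbb R^q$.

**2. Reduction to a cube on which the two topologies agree.** Let $X_1$ be the definable set of points at which the identity map from the Euclidean topology to the $\rho$-topology is discontinuous.

For each $l\in\mathbb N$, cover $X$ by finitely many $\rho$-balls of radius $1/l$. Suppose a point avoids the Euclidean boundaries of all these balls. Then, for every $l$, it is an interior point of a ball of radius $1/l$, so it is a point of continuity. By (F2), $X_1$ is therefore meagre and has empty interior. Its closure in $X$ has dimension less than $q$ and is handled by induction.

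The rest of $X$ is a countable union of closed $q$-dimensional cubes. Fix one, $D$. On $D$ the identity is a continuous bijection from a compact space to a metric space. Hence the two topologies agree on $D$.

**3. A dichotomy over scales.** Call $x\in D$ *$\varepsilon$-crowded* if there are $N+1$ points of $D$ within $\rho$-distance $\varepsilon$ of $x$ whose pairwise distances exceed $\varepsilon/512$. Since $N$ is fixed, this is a definable condition on $(x,\varepsilon)$. For each $x$, the scales at which it holds thus form a finite union of points and intervals. Therefore $D=\bigcup_l(G_l\cup E_l)$, where
$$G_l=\{x:\ x\text{ is }\varepsilon\text{-crowded for no }\varepsilon\in(0,1/l]\},$$
$$E_l=\{x:\ x\text{ is }\varepsilon\text{-crowded for all }\varepsilon\in(0,1/l]\}.$$

Split $G_l$ into finitely many sets of $\rho$-diameter at most $1/l$. Each is $N$-doubling. Otherwise it would contain $N+1$ points with some diameter $\varepsilon\in(0,1/l]$ and pairwise distances above $\varepsilon/512$, and each of these points would be $\varepsilon$-crowded.

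**4. The crowded sets have lower dimension.** Suppose that $E_l$ has nonempty interior. By part 2, there are $x\in D$ and $\varepsilon\in(0,1/l]$ such that $E_l$ contains all points of $D$ within $\rho$-distance $2\varepsilon$ of $x$.

Put $s_t=\varepsilon\,4096^{-t}$ and grow a tree with root $x$. Give each node at depth $t$ the $N+1$ children that witness its being $s_t$-crowded. Since $\sum_ts_t\le2\varepsilon$, all nodes stay in $E_l$, and the construction continues indefinitely.

The descendants of a node at depth $t+1$ lie within $2s_{t+1}$ of it. Hence two nodes at depth $n$ whose last common ancestor has depth $t$ are at distance greater than
$$s_t/512-4s_{t+1}=4s_{t+1}\ge s_n .$$
By (2), for every $n$,
$$(N+1)^n\le C_0\,\varepsilon^{-(2\kappa+1)}\,4096^{(2\kappa+1)n}.$$
This is impossible, because $N+1>4096^{2\kappa+1}$.

Thus the definable set $E_l$ has empty interior. It has dimension less than $q$ by (F2), and the induction hypothesis applies to it. ∎

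### A.4 Regret Bound of `SRL` (Proofs of Theorem 1 and Corollary 1)

**Theorem 1.** Let $W_m$ be the compact set of profiles of $\mathcal P_m$, and let $W_0=\emptyset$. Decompose $W_m$ by Lemma 3 and take closures in $\ell^\infty(\Pi)$. Since $\rho$ is continuous in that norm, the closures are still doubling. By Lemma 2, $W_m$ is a countable union of compact sets of rate $2^{C(\kappa(\mathcal P_m)+1)}$.

Intersect each of these sets with $\{w:\operatorname{dist}_\infty(w,W_{m-1})\ge1/l\}$ for $l=1,2,\dots$. List the nonempty intersections, over all $m$, as the blocks. Since $W_{m-1}$ is closed, the blocks of level $m$ have union exactly $W_m\setminus W_{m-1}$.

Thus $v^*$ lies in some block, and every block containing it has level at most $m^*$. Kolmogorov dimension is monotone under inclusion, so Lemma 1 gives the theorem. ∎

**Corollary 1.** A continuous semialgebraic function on a compact set is Hölder, by the Łojasiewicz inequality. Treat the coefficients of its defining polynomials as parameters. Each kernel in the statement then belongs to one of countably many tame families. Such a family is specified by a formula and an integer $l$. It consists of the kernels defined by that formula that are Hölder with exponent $1/l$ and constant $l$.

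Within one family, a kernel is determined to accuracy $\varepsilon$ by the truth values of $P(s'\mid s,a)\ge y$ on a grid of size polynomial in $1/\varepsilon$. Semialgebraic families have finite VC dimension, so Sauer's lemma allows only polynomially many patterns. The Kolmogorov dimension is therefore finite. Apply Lemmas 3 and 2 to each family, use the closures of the pieces as blocks, and apply Lemma 1. ∎

### A.5 Lower Bounds (Proofs of Propositions 1 and 2)

We use MDPs with three states. The first action $a$ leads with probability $\mu(a)\in[1/4,3/4]$ to an absorbing state with reward one, and otherwise to an absorbing state with reward zero. The first step has no reward. This is a Bernoulli bandit, and $R(K)=(H-1)\bar R(K)$, where $\bar R$ is the bandit regret. For a fixed algorithm and $K$, $\bar R(K)$ is continuous in $\mu$ for the uniform norm.

The following testing argument is standard.

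**Lemma 5.** *Let $A_1,\dots,A_n$ be disjoint sets of actions, with $n\ge12$. Suppose that $\mu_i=\mu_0$ outside $A_i$, and that every action outside $A_i$ has gap at least $\varepsilon$ under $\mu_i$. If*
$$\sum_{i=1}^n\mathbb E_0\sum_{k=1}^K(\mu_i-\mu_0)^2(a_k)\le n/32,$$
*then $\bar R(K)\ge\varepsilon K/4$ under some $\mu_i$ with $i\ge1$.*

*Proof.* For means in $[1/4,3/4]$, the Bernoulli divergence is at most $16/3$ times the squared difference. So the divergences $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ sum to at most $n/6$. By Markov's inequality, some $i$ has both divergence at most $1/2$ and at most $3K/n\le K/4$ expected plays in $A_i$ under $\mu_0$. By Pinsker's inequality, the expected number of such plays under $\mu_i$ is at most $3K/4$. ∎

**Proposition 1.** Let actions $(x,t)$ and parameters $(z,y)$ both range over $[0,1]^{p-1}\times[0,1/4]$. Put
$$\mu_{z,y}(x,t)=\tfrac12-t+2\big(\min\{t,y\}-\|x-z\|_\infty\big)_+ .$$
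Let $P_0$ correspond to $y=0$. Under it, $(x,t)$ has gap $t$. Denote the regret under $P_0$ by $\bar R_0$.

For an integer $n\ge12$, put $\varepsilon=1/(2n)$ and split $[0,1]^{p-1}$ into $n^{p-1}$ equal cubes. For each cube, take the alternative with $z$ at its center and $y=\varepsilon$. Let $A_i$ consist of the actions with $x$ in the interior of that cube. On $A_i$, the squared difference from $P_0$ is at most $4\varepsilon t$. The sum in Lemma 5 is therefore at most $4\varepsilon\bar R_0$.

Consequently, either $\bar R_0>n^p/64$ or the worst-case regret is at least $K/(8n)$. Taking $n$ to be a sufficiently small multiple of $K^{1-\alpha}$ excludes the second case for large $K$. Finally, $P_0$ belongs to the family, so $p(1-\alpha)\le\alpha$. ∎

**Proposition 2.** We use nested bumps, as in Kleinberg et al. (2008). Choose integers $n_j\ge12$ tending to infinity. Put $N_j=n_j^p$, $s_0=1$ and $s_j=s_{j-1}/(2n_j)$.

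The level-zero cube is $[0,1]^p$. Split each level-$(j-1)$ cube into $N_j$ equal cells, and let the level-$j$ cubes be the concentric cubes of half the side length. They are indexed by strings $x_1\cdots x_j$. Let $\psi_{x_1\cdots x_j}$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump that equals one on the cube and is supported inside its cell.

Actions are sequences $a\in\prod_j\{1,\dots,N_j\}$. Given heights with $\eta_1\le1/8$ and $\eta_{j+1}\le\eta_j/2$, put
$$\mu_\theta(a)=\tfrac12+\sum_j\eta_j\psi_{a_1\cdots a_j}(\theta).$$
Every sequence $x$ determines a parameter, the intersection of its nested cubes. At that parameter,
$$\mu(a)=\tfrac12+\sum_j\eta_j\mathbf 1\{a_1\cdots a_j=x_1\cdots x_j\}.$$

Fix a prefix $y$ of length $j-1$. Let $\mu_0$ be given by the last display with the sum stopped at $j-1$. Let $\mu_i$ correspond to $x=(y,i,1,1,\dots)$, and let $A_i$ consist of the actions beginning with $(y,i)$. Then $0\le\mu_i-\mu_0\le2\eta_j\mathbf 1_{A_i}$. So Lemma 5 applies with $\varepsilon=\eta_j$ and $K_j=\lfloor N_j/(128\eta_j^2)\rfloor$.

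It follows that, for each $J$, the open set
$$\{x:\bar R(K_j)>\eta_jK_j/5\text{ for some }j\ge J\}$$
is dense in the product space. By Baire's theorem, some $x$ satisfies this inequality for infinitely many $j$.

For (i), take $\eta_j=2^{-j}s_j$, which makes the family Lipschitz. Let $n_j$ grow so fast that $1/\eta_j=n_j^{1+o(1)}$. Then $\eta_jK_j=K_j^{(p+1)/(p+2)-o(1)}$.

For (ii), take $p=1$ and $\eta_j=s_j^{\,j}$. Every differentiated series converges uniformly, so the family is $C^\infty$. The ratio $\eta_jK_j/\sqrt{K_j}$ has order $\sqrt{N_j}$, which tends to infinity. ∎

## B DETAILS FOR SECTION 3

### B.1 A Linear Bandit Lemma

The next lemma combines the treatment of misspecification by Lattimore et al. (2020) with the confidence schedule of Wang (2026).

**Lemma 6.** *Consider finitely many arms with known features in $\mathbb R^d$ and rewards in $[0,1]$. Suppose the means are within an unknown $\zeta$ of a linear function of the features. For each $k$, some algorithm has expected regret at most $C(d\sqrt k+\zeta\sqrt d\,k)$ over $k$ rounds.*

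*Proof.* We may assume $k\ge4d^2$. Put $\varepsilon_\ell=2^{-\ell}$, and let $L$ be the largest integer with $\varepsilon_L\ge d/\sqrt k$. Initially all arms are active.

In phase $\ell=1,\dots,L$, work in the span of the active features. The Kiefer–Wolfowitz theorem gives a distribution $\xi$ on at most $d^2$ active arms whose second moment matrix $M$ satisfies $x^\top M^{-1}x\le d$ for every active feature $x$. Play each arm $\lceil m_\ell\,\xi(x)\rceil$ times, where
$$m_\ell=4d(d+L-\ell)/\varepsilon_\ell^2 .$$
This takes at most $2m_\ell$ rounds. Fit least squares to these rounds, and keep the arms whose estimates are within $4\varepsilon_\ell$ of the largest. After phase $L$, play any active arm.

Project the noise vector of a phase onto the column space of its design matrix. By Hoeffding's inequality and a $1/2$-net of size $5^d$, the squared norm of the projection is at most $4(d+L-\ell)$, except with probability $e^{-2(L-\ell)}$. The misspecification vector has norm at most $\zeta\sqrt{2m_\ell}$. Outside the exceptional event, Cauchy–Schwarz bounds the error of every active estimate by
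$$\sqrt{d/m_\ell}\,\Big(2\sqrt{d+L-\ell}+\zeta\sqrt{2m_\ell}\Big)+\zeta\le\varepsilon_\ell+3\zeta\sqrt d .$$

Let $J$ be the first phase with an error above $2\varepsilon_\ell$, and set $\varepsilon_J=0$ if there is none. Then
$$\mathbb E\,\varepsilon_J\le3\zeta\sqrt d+\sum_{\ell\le L}\varepsilon_\ell e^{-2(L-\ell)}\le3\zeta\sqrt d+2\varepsilon_L .$$
Each phase $\ell<J$ keeps the best arm and leaves only gaps of at most $8\varepsilon_\ell$. Since the active sets shrink, the regret is at most
$$\sum_{\ell\le L}32m_\ell\varepsilon_\ell+8k\varepsilon_L+16k\,\mathbb E\varepsilon_J\le C\big(d^2/\varepsilon_L+k\varepsilon_L+\zeta\sqrt d\,k\big).$$
The choice of $L$ completes the proof. ∎

### B.2 Analysis for Analytic Families (Proofs of Lemma 4 and Theorem 2)

The profile is a continuous polynomial in the kernel. Hence $F(\theta)=v_{P_\theta}$ extends to an analytic map $U\to\ell^\infty(\Pi)$.

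**1. Using values as coordinates.** A *chart* is an analytic map $\Phi:Z\to\ell^\infty(\Pi)$, with $Z\subset\mathbb R^q$ open, together with policies $\bar\pi_1,\dots,\bar\pi_q$ such that $\Phi(z)(\bar\pi_i)=z_i$. A chart with $q=0$ is a point. We show by induction on $p$ that $F(U)$ is covered by the images of countably many charts with $q\le p$.

We may assume that $U$ is connected. Let $q$ be the largest dimension, over $\theta$, of the span of the gradients $\nabla_\theta F(\theta)(\pi)$. If $q=0$, then $F$ is constant. Otherwise, after reordering coordinates, there are policies $\bar\pi_i$ for which
$$J(\theta)=\det\big(\partial F(\theta)(\bar\pi_i)/\partial\theta_l\big)_{i,l\le q}$$
is not identically zero.

Near a point with $J\ne0$, the values $z_i=F(\theta)(\bar\pi_i)$ and the remaining parameters $\theta_{q+1},\dots,\theta_p$ are analytic coordinates on a box. By maximality of $q$, every gradient lies in the span of the $\nabla z_i$. Thus $F$ depends only on $z$ in that box, which gives a chart. Countably many such boxes cover $\{J\ne0\}$.

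At a zero of $J$, some derivative of $J$ is nonzero, by analyticity. So $\{J=0\}$ is covered by the analytic hypersurfaces $\{\partial^\beta J=0,\ \nabla\partial^\beta J\ne0\}$, where $\beta$ ranges over multi-indices. Each is a countable union of analytic images of open subsets of $\mathbb R^{p-1}$. The induction hypothesis applies to these.

**2. Selecting the Hessian.** A single profile has rate $1$, so fix a chart with $q\ge1$ and write $f_\pi(z)=\Phi(z)(\pi)$. For a closed rational cube $D\subset Z$ and a rational symmetric matrix $Q$, put
$$\Pi_{D,Q}=\{\pi:\ \|\nabla^2f_\pi(z)-Q\|_{\mathrm{op}}\le1/q\text{ for all }z\in D\},$$
$$B_{D,Q}=\Big\{w\in F(\Theta)\cap\Phi(D):\ \sup_{\Pi_{D,Q}}w=\sup_\Pi w\Big\}.$$
The sets $B_{D,Q}$ are compact, and there are countably many.

They cover $F(\Theta)\cap\Phi(Z)$. Indeed, fix $w=\Phi(z)$ in this set. The Hessians $\nabla^2f_\pi(z)$ are bounded uniformly in $\pi$, so finitely many balls of radius $1/(2q)$ with rational centers cover them. For one center $Q$, the corresponding policies have supremum $\sup w$. The second derivative of $\Phi$ is continuous in norm, so all these policies belong to $\Pi_{D,Q}$ for a small enough rational cube $D\ni z$.

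**3. The rate of $B_{D,Q}$.** Suppose $v^*=\Phi(z)\in B_{D,Q}$, with $z\in D$. Play each $\bar\pi_i$ for $\lceil\sqrt k\rceil$ episodes, at total cost at most $2q\sqrt k$. Project the vector of averages onto $D$ and round it to a fine finite grid in $D$. This gives $\hat z$ such that $\delta=z-\hat z$ satisfies $\mathbb E\|\delta\|^2\le q/\sqrt k$.

For $\pi\in\Pi_{D,Q}$, Taylor's theorem gives
$$\Big|f_\pi(z)-f_\pi(\hat z)-\langle\nabla f_\pi(\hat z),\delta\rangle-\tfrac12\delta^\top Q\delta\Big|\le\zeta:=\frac{\|\delta\|^2}{2q}.$$
Conditionally on $\hat z$, the values are therefore within $\zeta$ of a linear function of the known features
$$\big(f_\pi(\hat z),\,\nabla f_\pi(\hat z),\,1\big)\in\mathbb R^{q+2}.$$

By the Arzelà–Ascoli theorem, a finite subset of $\Pi_{D,Q}$ approximates every $f_\pi$ with $\pi\in\Pi_{D,Q}$ to within $1/k$ on $D$. By the definition of $B_{D,Q}$, its best policy is $1/k$-optimal in $\Pi$. Run the algorithm of Lemma 6 on this subset. Since $\mathbb E\zeta\le1/(2\sqrt k)$, the total regret is at most
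$$2q\sqrt k+1+C\big((q+2)\sqrt k+\sqrt{q+2}\,\sqrt k\big)\le Cp\sqrt k .$$
This proves Lemma 4.

Theorem 2 follows by forming blocks as in Appendix A.4, with Lemma 4 in place of Lemmas 2 and 3. ∎

### B.3 Lower Bound (Proof of Proposition 3)

Use the MDP of Appendix A.5 with $\mu_\theta(a)=\frac12-\|a-\theta\|^2$, where $a$ and $\theta$ range over the closed ball of radius $1/4$ in $\mathbb R^p$. Quadratic bandits are known to have minimax regret $\Omega(p\sqrt K)$ (Shamir, 2013). We need a bound at a fixed parameter.

Suppose that $\limsup_K\bar R_\theta(K)/\sqrt K<p/5$ for every $\theta$. Then the closed sets
$$\{\theta:\bar R_\theta(K)\le p\sqrt K/5\text{ for all }K\ge l\},\qquad l\in\mathbb N,$$
cover the ball. By Baire's theorem, one of them has nonempty interior. Choose a smooth prior with compact support in that interior and finite Fisher information trace $I_0$. Let $\bar R$ be the average regret under this prior.

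The Fisher information of the $K$ observations has trace
$$\mathbb E_\theta\sum_{k=1}^K\frac{4\|a_k-\theta\|^2}{\mu_\theta(a_k)(1-\mu_\theta(a_k))}\le22\,\bar R_\theta(K).$$
By the multivariate van Trees inequality (Gill and Levit, 1995), every estimator of $\theta$ has Bayes squared error at least $p^2/(22\bar R+I_0)$. Each action $a_k$ is such an estimator, and its squared error is its gap. Hence
$$\bar R\,(22\bar R+I_0)\ge Kp^2 .$$
For large $K$, this contradicts $\bar R\le p\sqrt K/5$. ∎
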